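\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\mathbf{P}_h}
\newcommand{\Ps}{\mathbf{P}_\sigma}
\newcommand{\PU}{\mathbf{P}_U}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hn}{\mathbf{H}_n}
\newcommand{\Rn}{\mathbf{R}_n}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\Ln}{\mathfrak{L}_n}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}

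\title[REM universality with a frozen sample]{REM universality for linear random energy with a frozen sample:\\ the optimal range of Poisson statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the levels of $H_n(h,\sigma)=\sum_{i\le n}h_i(\sigma_i-m)$ on an independently thinned subset of $\{-1,1\}^n$ of exponential size. Concetti and Franchini proved that the top levels converge to a Poisson process, on average over the sample and over an i.i.d.\ field $h$. We prove this convergence for almost every fixed sample, with no moment assumption, when the law of $h_1$ has an absolutely continuous part and no atom at zero. We also find how far into the tails it extends. Restrict $h$ to an explicit set of regular fields, whose complement is exponentially unlikely, and count the levels in finitely many windows at rank $O(n\log n)$. Counts whose Poisson probability exceeds $n^{-(1/2-\e)n}$ occur with that probability on the logarithmic scale. Counts whose Poisson probability is below $n^{-(1/2+\e)n}$ occur for no regular field. For atomless laws and exactly unfolded levels, the ratio of the true probability to the Poisson one passes from $1$ to $0$ at a threshold set by the entropy of $h_1$ at resolution $n^{-1/2}$. Finally, for deterministic fields with extensive tilted variance, we give a necessary and sufficient condition for Poisson convergence.
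\end{abstract}
\maketitle

\section{Introduction}
Let $h=(h_i)_{i\ge1}$ be a real sequence, which we call the field. When it is random, $\Ph$ is its law and $\E$ the corresponding expectation. Fix $m\in(-1,1)$ and consider
\begin{equation}
H_n(h,\sigma):=\sum_{i=1}^nh_i(\sigma_i-m),\qquad \sigma\in\Omega_n:=\{-1,1\}^n .
\end{equation}
Let $\Ps$ be the product measure on $\Omega_n$ under which each spin has mean $m$. For a fixed $\rho\in(0,1)$, put
\begin{equation}
c:=\rho\log\frac2{1+|m|},\qquad \delta:=(1-\rho)\log\frac2{1+|m|},\qquad \Q:=e^{cn}\Ps ,
\end{equation}
so that $\Q(\sigma)\le e^{-\delta n}$ for every $\sigma$. The \emph{sample} is $\G:=\{\sigma:U_\sigma<\Q(\sigma)\}$, where the $U_\sigma$, $\sigma\in\Omega_n$, are independent, uniform on $[0,1]$ and independent of $h$. Its mean size is $e^{cn}$. We write $\PU$ and $\E_U$ for probability and expectation over the samples, which may be coupled in any way for different $n$.

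REM universality is the principle that the levels of a correlated random Hamiltonian, suitably observed, have the Poisson statistics of Derrida's Random Energy Model \cite{Derrida}. Its local form concerns very narrow energy windows. It was conjectured by Bauke and Mertens \cite{BaukeMertens} and proved for many models in \cite{BCMN,BK}. Ben Arous, Gayrard and Kuptsov \cite{BGK} replaced the narrow window by a random sample of configurations. In their theorem the sample is \emph{frozen}: for almost every sample, the law of the levels over the disorder becomes Poisson. For linear Hamiltonians they need samples of size $e^{o(\sqrt n)}$.

Concetti and Franchini \cite[Theorem 1.3]{CF} reached the exponential samples $\G$ by letting the centering depend on $h$. Such a centering had been used by Arguin and Kistler \cite{AK} for the REM in a random field. The theorem of \cite{CF} concerns i.i.d.\ fields with a third moment, a linear small-ball bound at zero, and a density bounded below on an interval. The companion letter \cite{CF2} adds the free energy under the same hypotheses. In both papers the Poisson law is obtained by averaging over the $2^n$ independent variables $U_\sigma$.

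Once the sample is frozen, only the $n$ numbers $h_1,\dots,h_n$ are random. We show that they still produce Poisson statistics, and that they do so for events as rare as $n^{-n/2+o(n)}$ and no rarer. The main theorem uses the following hypothesis, which is weaker than that of \cite{CF}.

\begin{assu}\label{assu}
The $h_i$ are i.i.d., $\Ph(h_1\ne0)>\rho$, and the law of $h_1$ has a nonzero absolutely continuous part.
\end{assu}

We normalize the levels in a way that needs no moments. Let
\begin{equation}
g(x):=\log(\cosh x+m\sinh x)-mx,\qquad \iota(x):=xg'(x)-g(x).
\end{equation}
The function $\iota$ is bounded, vanishes at $0$, and increases strictly with $|x|$ on each half-line, with limits $\log\frac2{1\pm m}$. Call $h$ \emph{admissible} if $\sum_{i\le n}\iota(\lambda h_i)=cn$ has a solution $\lambda>0$. This holds whenever more than $\rho n$ of $h_1,\dots,h_n$ are nonzero. The solution is unique, and we denote it by $\Lambda_n(h)$. With $\theta_i:=\Lambda_n(h)h_i$, define
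\begin{equation}
V_n(h):=\sum_{i=1}^n\theta_i^2g''(\theta_i),\qquad D_n(h,t):=\sum_{i=1}^ng''(\theta_i)\sin^2(t\theta_i),\qquad A_n(h):=\sum_{i=1}^nh_ig'(\theta_i)-\frac{\log(2\pi V_n(h))}{2\Lambda_n(h)} .
\end{equation}
The normalized levels and their point process are
\begin{equation}
X_n(h,\sigma):=\Lambda_n(h)\big(H_n(h,\sigma)-A_n(h)\big),\qquad \Hn(h,\mathfrak U):=\#\{\sigma\in\G:X_n(h,\sigma)\in\mathfrak U\}.
\end{equation}
Let $\D(dx):=e^{-x}dx$ and let $\mathrm{PPP}(\D)$ be the Poisson process of intensity $\D$. Convergence of point processes means joint convergence in law of the counts in intervals that are bounded below.

Our first result identifies the individual fields for which REM universality holds.

\begin{thm}\label{thm:crit}
Let $h^{(n)}\in\R^n$ be deterministic admissible fields with $\liminf_nV_n(h^{(n)})/n>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
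\item For every $T>1$, $\min_{1\le t\le T}D_n(h^{(n)},t)\to\infty$.
\item Under $\PU$, the process $\Hn(h^{(n)},\cdot)$ converges to $\mathrm{PPP}(\D)$.
\item For some $A_n'\in\R$ and $\Lambda_n'>0$, the points $\Lambda'_n(H_n(h^{(n)},\sigma)-A'_n)$, $\sigma\in\G$, converge to $\mathrm{PPP}(\D)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:erg}
Let $(h_i)$ be stationary and ergodic with $\Ph(h_1\neq0)>\rho$, and let $\tilde\lambda>0$ solve $\E[\iota(\tilde\lambda h_1)]=c$. For $\Ph$-almost every $h$, we have $\Lambda_n(h)\to\tilde\lambda$ and $\liminf V_n(h)/n>0$, and \textup{(i)--(iii)} hold if and only if the law of $h_1$ is not concentrated on a lattice $s\mathbb Z$.
\end{cor}

Theorem \ref{thm:crit} suggests the class of fields to work with. Fix $v>0$ and a sequence $T_n\to\infty$ with $T_n\le\log n$, which may grow arbitrarily slowly. The \emph{regular} fields are
\begin{equation}
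\Ln:=\big\{h\in\R^n\text{ admissible}:\ V_n(h)\ge vn,\quad D_n(h,t)\ge T_n\text{ for all }t\in[1,T_n]\big\}.
\end{equation}
This set does not depend on the sample.

Fix also disjoint intervals $J_1,\dots,J_r$, of positive length and bounded below, and let $\omega_j:=\D(J_j)$. For an integer $\ell\ge1$, the windows $J_j-\log\ell$ reach the levels whose rank is of order $\ell$. For $k\in\{0,1,\dots\}^r$ write $|k|:=\sum_jk_j$ and set
\begin{equation}
\fE_n(\ell,k):=\{h:\ \Hn(h,J_j-\log\ell)=k_j\text{ for all }j\},\qquad p(\ell,k):=\prod_{j=1}^re^{-\ell\omega_j}\frac{(\ell\omega_j)^{k_j}}{k_j!}.
\end{equation}
Thus $\fE_n(\ell,k)$ is a set of fields determined by the sample, and $p(\ell,k)$ is the probability that the REM predicts for it.

\begin{thm}[REM universality for a frozen sample]\label{thm:main}
Let $\e\in(0,\frac12)$ and $M\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under Assumption \ref{assu} there is $v_0>0$, depending only on $m$, $\rho$ and the law of $h_1$, such that the following holds for $v\le v_0$. The probability $\Ph(h\notin\Ln)$ is exponentially small. Moreover, $\PU$-almost surely, for all large $n$,
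\begin{equation}\label{eq:main}
\left|\log\frac{\Ph(\fE_n(\ell,k)\cap\Ln)}{p(\ell,k)}\right|\le\e\Big(\ell+\log\frac1{p(\ell,k)}\Big)
\end{equation}
simultaneously for all $\ell\le Mn\log n$ and all $k$ with $p(\ell,k)\ge n^{-(1/2-\e)n}$.
\item For every $v>0$, $\PU$-almost surely, for all large $n$,
\begin{equation}
\fE_n(\ell,k)\cap\Ln=\emptyset
\end{equation}
simultaneously for all $\ell\le\exp(n^{1/3})$ and all $k$ with $p(\ell,k)\le n^{-(1/2+\e)n}e^{-\e\ell}$.
\end{enumerate}
In particular, under Assumption \ref{assu}, for almost every sequence of samples the law of $\Hn$ under $\Ph$ converges to $\mathrm{PPP}(\D)$.
\end{thm}

\begin{remark}
The last assertion uses only $\ell=1$ and fixed $k$. Average it over the sample and use $\Lambda_n\to\tilde\lambda$. It follows that the points $H_n-A_n-\tilde\lambda^{-1}\log\tilde\lambda$ converge to a Poisson process of intensity $e^{-\tilde\lambda x}dx$, which is \cite[Theorem 1.3]{CF}.

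For $\ell\le Mn\log n$ the factor $e^{-\e\ell}$ in (b) can be removed by changing $\e$, so the ranges in (a) and (b) match. Some regularity is needed in (b): for $h=(1,\dots,1)$ the levels lie on a lattice, and suitable short windows are empty even for $\ell$ of order $n^2$.
\end{remark}

The error in \eqref{eq:main} allows for the fact that the mean density of the $X_n$ is only approximately exponential. We obtain true asymptotics for the exactly unfolded levels
\begin{equation}
\hat X_n(h,\sigma):=-\log\Q\big(\{\tau:H_n(h,\tau)\ge H_n(h,\sigma)\}\big),
\end{equation}
which are defined for every $h$. Let $\hat\fE_n(\ell,k)$ be defined like $\fE_n(\ell,k)$, with $\hat X_n$ in place of $X_n$. The threshold now depends on the law of the field through
\begin{equation}
d_n:=\frac{\mathrm{Ent}(\lfloor\sqrt n\arctan h_1\rfloor)}{\log\sqrt n},
\end{equation}
where $\mathrm{Ent}$ is Shannon entropy. If $h_1$ has a density, then $d_n\to1$ (see Lemma \ref{lem:entropy}). If $h_1$ is bounded and has information dimension $d$ in the sense of R\'enyi \cite{Renyi}, then $d_n\to d$.

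\begin{thm}[Exact asymptotics]\label{thm:ratio}
Let the $h_i$ be i.i.d.\ with any atomless law. Let $\ell_n+|k_n|=O(n\log n)$ and $\e>0$. Then, in $\PU$-probability,
\begin{equation}
\frac{\Ph(\hat\fE_n(\ell_n,k_n))}{p(\ell_n,k_n)}\longrightarrow
\begin{cases}
1&\text{if }p(\ell_n,k_n)\ge n^{-(d_n/2-\e)n}\text{ for all large }n,\\
0&\text{if }p(\ell_n,k_n)\le n^{-(d_n/2+\e)n}\text{ for all large }n.
\end{cases}
\end{equation}
\end{thm}

Theorem \ref{thm:main} also describes what can be achieved by a regular field chosen after the sample is revealed. Let $X_n^{(j)}(h)$ be the $j$-th largest point of $\Hn(h,\cdot)$.

\begin{cor}[All regular fields at once]\label{cor:unif}
Let $v>0$ be small enough, depending on $m$ and $\rho$. Each of the following holds $\PU$-almost surely.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\inf_{h\in\Ln}X^{(1)}_n(h)=-\log(\frac12n\log n)+o(1)$.
\item For a fixed interval $J$, of positive length and bounded below, $\max_{h\in\Ln}\Hn(h,J)=(\frac12+o(1))n$.
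\item For $1\le j_n\le\exp(n^{1/4})$, we have $\sup_{h\in\Ln}|X_n^{(j_n)}(h)+\log j_n|\to0$ if and only if $j_n/(n\log n)\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Use Theorem \ref{thm:main} with $r=1$. Part (a), applied to a Gaussian field, shows that $\fE_n(\ell,k)\cap\Ln$ is nonempty throughout its range. For (i), take $J_1=[0,\infty)$, so that $\fE_n(\ell,0)=\{X_n^{(1)}<-\log\ell\}$ and $p(\ell,0)=e^{-\ell}$. For (ii), take $J_1=J$ and use $-\log p(1,k)=k\log k+O(k+1)$.

For (iii), take $J_1=[0,\infty)$ and $\eta>0$. Suppose that $j_n/(n\log n)\to\infty$. If $\ell=\lceil e^\eta j_n\rceil$ and $k<j_n$, or if $\ell=\lfloor e^{-\eta}j_n\rfloor$ and $k\ge j_n$, Chernoff's bound gives $p(\ell,k)\le e^{-a\ell}$ with $a=a(\eta)>0$. Part (b) with $\e<a/2$ excludes all these counts, which proves uniform convergence. Suppose instead that $j_n\le Mn\log n$ along a subsequence. Take $\eta=1/(5M)$ and $\ell=\lceil(1+\eta)j_n\rceil$. Stirling's formula gives
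\[
-\log p(\ell,j_n-1)\le\eta j_n+O(\log n)\le\tfrac14n\log n .
\]
By (a), some regular field has $X_n^{(j_n)}<-\log j_n-\log(1+\eta)$.
\end{proof}

\begin{remark}
The closest results we know to Corollary \ref{cor:unif} are geometric. The constant in (i) is the counterpart of the density $(\frac12+o(1))n\log n$ for random coverings by Euclidean balls. That density was achieved by Dumer \cite{Dumer}. Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} showed that the random construction cannot do better, and bounded its multiplicity. Half-spaces that miss a random subset of the cube also underlie the lower bounds of \cite{GGM,Friedland} on the number of facets of $0/1$-polytopes.
\end{remark}

\subsection{Sketch of the proof}
Up to an additive constant, $X_n(h,\cdot)$ is the logarithm of the density, with respect to $\Q$, of a product measure $\mu_\theta$. For one field, everything reduces to a local limit theorem under $\mu_\theta$. This is the tilting method of Bahadur and Ranga Rao \cite{BR}, which enters \cite{CF} through \cite{BM}. Quantities like $D_n$ are classical in local limit theory \cite{Mukhin,DS}, and our use of the subadditivity of $\sqrt{D_n}$ goes back to Hal\'asz \cite{Halasz}.

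Two fields compete for the same top configurations only if their measures $\mu_\theta$ overlap. This forces their coordinates to agree to a precision of about $n^{-1/2}$. A frozen sample therefore carries about $n^{n/2}$ nearly independent copies of the extremal process, of which about $n^{d_nn/2}$ are typical for $\Ph$. An event that is expected in many copies self-averages, as we show by a second moment computation.

Rarer events must be excluded for a continuum of fields. We integrate an exponential moment over all affine functions of $\sigma$, and apply Jensen's inequality on a small cube around the given field. This averaging device comes from PAC-Bayesian bounds \cite{Catoni}. The main work is to construct test functions that lose almost nothing under the averaging, even when the field has arbitrarily large coordinates.

\subsection{Organization of the paper}
Section \ref{sec:main} derives Theorems \ref{thm:main} and \ref{thm:ratio} from four estimates. The two that involve the sample are proved in Section \ref{sec:frozen}. Section \ref{sec:crit} proves the other two, together with Theorem \ref{thm:crit} and Corollary \ref{cor:erg}.

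\subsection{Main notation}
We often drop $n$ and $h$, and write $\Q(X\in J)$ for $\Q(\{\sigma:X_n(h,\sigma)\in J\})$. The letters $C$ and $a$ denote positive constants that may change from line to line. They may depend on the fixed parameters, but never on $n,h,\sigma,\ell,k$. Error terms are uniform in $h,\sigma,\ell,k$ over the stated ranges, and $n$ is always large.

For $\theta\in\R^n$ define the product probability measure
\begin{equation}
\mu_\theta(\sigma):=\Ps(\sigma)\exp\sum_{i=1}^n\big(\theta_i(\sigma_i-m)-g(\theta_i)\big).
\end{equation}
Let $b:=\operatorname{artanh}m$. Under $\mu_\theta$, the spin $\sigma_i$ has mean $m+g'(\theta_i)=\tanh(\theta_i+b)$ and variance $g''(\theta_i)=\cosh^{-2}(\theta_i+b)$. In particular $V_n\le Cn$. For $\theta=\Lambda_n(h)h$, the equation defining $\Lambda_n$ gives
\begin{equation}\label{eq:tilt}
\Q(\sigma)\,e^{X_n(h,\sigma)}=\sqrt{2\pi V_n(h)}\;\mu_\theta(\sigma).
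\end{equation}
Finally, put $W:=\ell+\log(1/p(\ell,k))\ge1$. Markov's inequality gives $p(\ell,k)\le\exp((e-1)\ell\sum_j\omega_j-|k|)$, and hence
\begin{equation}\label{eq:W}
\ell+|k|\le CW .
\end{equation}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ratio}}\label{sec:main}
We first state the estimates whose proofs are deferred.

\begin{prop}\label{prop:mean}
Uniformly in $h\in\Ln$ and $\ell\le\exp(n^{1/3})$, the function $Z=X+\log\ell$ satisfies
\begin{equation}\label{eq:mean}
\Q(Z\ge x)\le C\ell e^{-x}\quad\text{for all }x\in\R,\qquad \Q(Z\in J)=(1+o(1))\,\ell\,\D(J),
\end{equation}
for each fixed interval $J$ of positive length that is bounded below.
\end{prop}

For $B>1$ and $\eta>0$ let
\begin{equation}
\Mn(B,\eta):=\big\{h\in\Ln:\ B^{-1}\le\Lambda_n(h)\le B,\quad\#\{i\le n:|h_i|>B\}\le\eta n\big\}.
\end{equation}

\begin{lem}\label{lem:typical}
Let the $h_i$ be i.i.d.\ with $\Ph(h_1\ne0)>\rho$ and with a law not concentrated on a lattice $s\mathbb Z$. There are $v_0>0$ and a choice of $(T_n)$ such that $\Ph(\Mn(B,\eta))\to1$ for all $v\le v_0$, all $\eta>0$ and all $B$ large enough in terms of $\eta$. Under Assumption \ref{assu}, every choice of $(T_n)$ works and the convergence is exponentially fast.
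\end{lem}

To treat both theorems together, we allow a small perturbation of the levels. From now on, $Z=Z_{n,\ell}(h,\sigma)$ is any family of Borel functions, not depending on the sample, such that
\begin{equation}\label{eq:Z}
Z=X+\log\ell+o(1)\qquad\text{uniformly in }h\in\Ln,\ \sigma\in\Omega_n,\ \ell\le\exp(n^{1/3}).
\end{equation}
Comparison with slightly larger and smaller intervals shows that \eqref{eq:mean} still holds for $Z$. Put
\[
\fE^Z=\fE_n^Z(\ell,k):=\big\{h\in\Ln:\ \#\{\sigma\in\G:Z(h,\sigma)\in J_j\}=k_j\text{ for all }j\big\}.
\]
The level sets of $x\mapsto\lfloor\sqrt n\arctan x\rfloor$ divide $\R$ into at most $6\sqrt n$ intervals. A \emph{cell} is a product of $n$ such intervals.

\begin{prop}\label{prop:var}
Fix $B$ and $\eta$. Let $\nu$ be a deterministic finite measure on $\Mn(B,\eta)$ that gives mass at most $\chi$ to every cell. For $n$ large, independently of $\nu$, and for $\ell+|k|\le n^2$,
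\begin{equation}
\operatorname{Var}_U\big(\nu(\fE^Z)\big)\le e^{-\frac12\log^2n}\,\big(\E_U\nu(\fE^Z)\big)^2+\chi\,n^{\eta n}\,\E_U\nu(\fE^Z).
\end{equation}
\end{prop}

\begin{prop}\label{prop:unif}
Fix $\e$, $B$ and $\eta$. Let $\mathfrak F_n\subseteq\Mn(B,\eta)$ be deterministic sets that meet at most $N_n$ cells. Then $\PU$-almost surely, for all large $n$, all $\ell\le\exp(n^{1/3})$ and all $k$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\fE^Z\ne\emptyset$, then $\log(1/p(\ell,k))<(\frac12+\e)n\log n+\e\ell$;
\item if $\fE^Z\cap\mathfrak F_n\ne\emptyset$, then $\log(1/p(\ell,k))<\log N_n+(\eta+\e)n\log n+\e\ell$.
\end{enumerate}
\end{prop}

We need two more lemmas, both elementary.

\begin{lem}\label{lem:poisson}
Let $S\subseteq\Omega_n$, $u=\Q(S)$, and let $j\ge0$ be an integer. Then
\begin{equation}\label{eq:poisup}
\PU(|\G\cap S|=j)\le(1-e^{-\delta n})^{-j}\,e^{-u}\frac{u^j}{j!}.
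\end{equation}
If $n^{-1}\le u\le n^3$ and $j\le n^2$, this probability equals $(1+O(e^{-\delta n/2}))e^{-u}u^j/j!$.
\end{lem}

\begin{proof}
The probability equals
\[
\prod_{\sigma\in S}(1-\Q(\sigma))\sum_{S'\subseteq S,\,|S'|=j}\ \prod_{\sigma\in S'}\frac{\Q(\sigma)}{1-\Q(\sigma)} .
\]
The first product lies between $\exp(-u/(1-e^{-\delta n}))$ and $e^{-u}$. The denominators contribute a factor between $1$ and $(1-e^{-\delta n})^{-j}$. Without them, the sum is $u^j/j!$ times the probability that $j$ independent draws from $\Q|_S/u$ are distinct. That probability lies between $1-j^2e^{-\delta n}/u$ and $1$.
\end{proof}

\begin{lem}\label{lem:entropy}
Let the $h_i$ be i.i.d., and let $q_n(h)$ be the $\Ph$-probability of the cell containing $h$. For every $\eta>0$,
\begin{equation}
\Ph\big(q_n(h)>n^{-(d_n/2-\eta)n}\big)\le e^{-an},\qquad \Ph\big(q_n(h)<n^{-(d_n/2+\eta)n}\big)\to0 .
\end{equation}
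Moreover $\limsup d_n\le1$. If the law of $h_1$ dominates $\kappa\nu_0$, where $\nu_0$ is a probability measure with bounded density and compact support, then $\liminf d_n\ge\kappa$.
\end{lem}

\begin{proof}
We have $-\log q_n(h)=\sum_{i\le n}Y_i$, where the $Y_i\ge0$ are i.i.d.\ with mean $\frac12d_n\log n$. Since $\Ph(Y_1>y)\le6\sqrt n\,e^{-y}$, we get $\E Y_1^2\le C\log^2n$. Chebyshev's inequality gives the second estimate. The first follows from $\E e^{-tY_1}\le\exp(-t\E Y_1+\frac12t^2\E Y_1^2)$ with $t=\eta/(C\log n)$.

The entropy in the definition of $d_n$ is at most $\log(6\sqrt n)$. By concavity it is at least $\kappa$ times the corresponding entropy for $\nu_0$. The latter is at least $\log(\sqrt n/C)$, because $\nu_0$ gives mass at most $C/\sqrt n$ to each interval of the partition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Z=X+\log\ell$, so that $\fE^Z=\fE_n(\ell,k)\cap\Ln$. Part (b) is Proposition \ref{prop:unif}(i).

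For (a), choose $\kappa>0$ and $\nu_0$ as in Lemma \ref{lem:entropy}. Choose $v_0$ so that Lemma \ref{lem:typical} applies both to the law of $h_1$ and to $\nu_0$. This gives the bound on $\Ph(h\notin\Ln)$. We consider only pairs $(\ell,k)$ in the range of (a). They satisfy $W\le(M+1)n\log n$. By \eqref{eq:W} they have $\ell+|k|\le n^2$, so there are polynomially many. Counts in disjoint subsets of $\Omega_n$ are independent. Thus Lemma \ref{lem:poisson}, \eqref{eq:mean} and \eqref{eq:W} give, with $p=p(\ell,k)$,
\begin{equation}\label{eq:first}
\PU(h\in\fE^Z)=p\,e^{o(W)}\qquad\text{uniformly in }h\in\Ln .
\end{equation}

Let $\eta=\min(\kappa,\e)/10$ and let $B$ be large. Let $\nu'$ be the restriction of $\Ph$ to
\begin{equation}\label{eq:nuprime}
\Mn(B,\eta)\cap\{q_n\le n^{-(d_n/2-\eta)n}\},
\end{equation}
and let $\nu''$ be the restriction of $\nu_0^{\otimes n}$ to $\Mn(B,\eta)$. By Lemmas \ref{lem:typical} and \ref{lem:entropy}, both have mass at least $1-e^{-an}$. Also $\nu'\le\Ph$ and $\kappa^n\nu''\le\Ph$. The coefficient $\chi n^{\eta n}$ in Proposition \ref{prop:var} is at most $n^{-\kappa n/4}$ for $\nu'$. For $\nu''$ we may take $\chi=(C/\sqrt n)^n$, so it is at most $n^{-(1/2-\e/2)n}$.

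By \eqref{eq:first}, both $\nu'(\fE^Z)$ and $\nu''(\fE^Z)$ have mean $pe^{o(W)}$. This mean is at least $e^{-2W}$ and at least $n^{-(1/2-3\e/4)n}$. Hence the variance divided by the squared mean is at most $2e^{-\frac12\log^2n}$, for $\nu'$ when $W\le n\sqrt{\log n}$, and for $\nu''$ in all cases. Apply Chebyshev's inequality with relative deviation $1/n$, sum over the pairs, and use the Borel--Cantelli lemma. Almost surely, uniformly over the pairs,
\begin{equation}\label{eq:selfav}
\nu'(\fE^Z)=pe^{o(W)}\quad\text{if }W\le n\sqrt{\log n},\qquad\text{and}\qquad\nu''(\fE^Z)=pe^{o(W)}.
\end{equation}
The lower bound $\Ph(\fE^Z)\ge pe^{o(W)}$ follows. Indeed, we use $\nu'$ if $W\le n\sqrt{\log n}$, and otherwise we use $\nu''$ and $\kappa^n=e^{o(W)}$.

For the upper bound, first let $W\le\sqrt n$. Then $p\ge e^{-\sqrt n}$, so $\Ph(\fE^Z)\le\nu'(\fE^Z)+e^{-an}=pe^{o(W)}$. For the remaining pairs, \eqref{eq:first}, Markov's inequality and the Borel--Cantelli lemma show that almost surely, for large $n$,
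\[
\Ph(\fE^Z)\le e^{\log^2n}\,\E_U\Ph(\fE^Z)\le pe^{o(W)}.
\]
This proves \eqref{eq:main}.

For the last assertion, take $\ell=1$ and fixed $k$, let $\e\downarrow0$ along a sequence, and use all finite families of windows with rational endpoints. Other endpoints follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Write $p=p(\ell_n,k_n)$ and $\hat\fE=\hat\fE_n(\ell_n,k_n)$. Since the law has no atoms, the $2^n$ energies are distinct for $\Ph$-almost every $h$. For such $h$, the numbers $e^{-\hat X(\sigma)}$ are the partial sums of the masses $\Q(\sigma)$, taken in order of decreasing energy. Hence $\Q(\hat X+\log\ell_n\in J_j)=\ell_n\omega_j+O(e^{-\delta n})$. Lemma \ref{lem:poisson} gives, uniformly over these $h$,
\begin{equation}\label{eq:exact}
\PU(h\in\hat\fE)=(1+o(1))\,p .
\end{equation}

Choose $v$ and $(T_n)$ as in Lemma \ref{lem:typical}. Take $R$ such that all finite endpoints of the $J_j$ lie in $(1-R,R-1)$. For $h\in\Ln$, define $Z:=\hat X+\log\ell$ where $|X+\log\ell|\le R$, and $Z:=X+\log\ell$ elsewhere. By Proposition \ref{prop:mean} and monotonicity, $\ell^{-1}\Q(X+\log\ell\ge x)\to e^{-x}$ uniformly for $|x|\le R$. Thus \eqref{eq:Z} holds. For the same reason, $X+\log\ell>R$ implies $\hat X+\log\ell>R-1$, and $X+\log\ell<-R$ implies $\hat X+\log\ell<1-R$. Consequently $\fE^Z=\hat\fE\cap\Ln$. Let $\eta=\e/4$ and let $B$ be large.

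In the first case of the theorem, let $\nu'$ be the restriction of $\Ph$ to \eqref{eq:nuprime}. Its mass tends to $1$, and $\chi n^{\eta n}\le n^{-\e n/2}p$. By \eqref{eq:exact} and Proposition \ref{prop:var}, $\nu'(\hat\fE)/p\to1$ in $L^2(\PU)$. The nonnegative difference $\Ph(\hat\fE)-\nu'(\hat\fE)$ has mean $o(p)$, again by \eqref{eq:exact}. So the ratio tends to $1$.

In the second case, let $\mathfrak F_n:=\Mn(B,\eta)\cap\{q_n\ge n^{-(d_n/2+\eta)n}\}$. This set meets at most $n^{(d_n/2+\eta)n}$ cells, and $\Ph(\mathfrak F_n)\to1$. Since $\ell_n=O(n\log n)$, Proposition \ref{prop:unif}(ii), used with a small enough constant in place of $\e$, shows that almost surely $\hat\fE\cap\mathfrak F_n=\emptyset$ for large $n$. By \eqref{eq:exact}, $\Ph(\hat\fE\setminus\mathfrak F_n)$ has mean $o(p)$. So the ratio tends to $0$.
\end{proof}

\section{Bounds for a frozen sample at finite $n$}\label{sec:frozen}
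The first two subsections prove the variance bound. The remaining three prove the uniform bound.

\subsection{Decorrelation of two fields}
For admissible $h,h'$ with normalized coordinates $\theta,\theta'$, let
\begin{equation}\label{eq:Delta}
\Delta(h,h'):=-\log\sum_\sigma\sqrt{\mu_\theta(\sigma)\mu_{\theta'}(\sigma)}=\sum_{i=1}^n\Big(\frac{g(\theta_i)+g(\theta_i')}2-g\Big(\frac{\theta_i+\theta'_i}2\Big)\Big).
\end{equation}

\begin{lem}\label{lem:pair}
If $h,h'\in\Ln$, $\Delta(h,h')\ge\log^2n$ and $\ell+|k|\le n^2$, then
\[
\PU(h\in\fE^Z,\ h'\in\fE^Z)\le\big(1+e^{-\frac12\log^2n}\big)\,\PU(h\in\fE^Z)\,\PU(h'\in\fE^Z).
\]
\end{lem}

\begin{proof}
Let $S_j=\{\sigma:Z(h,\sigma)\in J_j\}$ and $u_j=\Q(S_j)$, and define $S_j',u_j'$ from $h'$ in the same way. By \eqref{eq:mean}, $a\le u_j,u_j'\le Cn^2$. Put $q_{jl}=\Q(S_j\cap S'_l)$ and $q=\sum_{j,l}q_{jl}$. The windows are bounded below, so \eqref{eq:Z} and \eqref{eq:tilt} give
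\begin{equation}\label{eq:overlap}
q\le C\sum_\sigma\Q(\sigma)e^{(Z(h,\sigma)+Z(h',\sigma))/2}\le C\ell\sqrt n\,e^{-\Delta(h,h')}\le Cn^{5/2}e^{-\log^2n}.
\end{equation}
Split the joint event according to the numbers $s_{jl}=|\G\cap S_j\cap S_l'|$, whose row and column sums we denote by $s_{j\cdot}$ and $s_{\cdot l}$. The sets $S_j\cap S'_l$, $S_j\setminus\bigcup_lS'_l$ and $S'_l\setminus\bigcup_jS_j$ are disjoint, with total mass $\sum_j(u_j+u'_j)-q$. Applying \eqref{eq:poisup} to each of them bounds the joint probability by
\[
(1-e^{-\delta n})^{-2|k|}\,e^{q-\sum_j(u_j+u_j')}\sum_{(s_{jl})}\prod_{j,l}\frac{q_{jl}^{s_{jl}}}{s_{jl}!}\prod_j\frac{u_j^{k_j-s_{j\cdot}}}{(k_j-s_{j\cdot})!}\prod_l\frac{(u_l')^{k_l-s_{\cdot l}}}{(k_l-s_{\cdot l})!}.
\]
Now use $k_j!/(k_j-s)!\le k_j^s$, sum freely over the $s_{jl}$, and apply the second part of Lemma \ref{lem:poisson}. The result is at most
\[
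\big(1+O(e^{-\delta n/2})\big)\exp\Big(q+\sum_{j,l}\frac{q_{jl}k_jk_l}{u_ju'_l}\Big)\,\PU(h\in\fE^Z)\,\PU(h'\in\fE^Z).
\]
The exponent is at most $Cn^4q$, and \eqref{eq:overlap} finishes the proof.
\end{proof}

\begin{lem}\label{lem:ball}
For every admissible $h'$, the set $\{h\in\Mn(B,\eta):\Delta(h,h')<\log^2n\}$ meets at most $n^{\eta n}$ cells.
\end{lem}

\begin{proof}
Since $g$ is convex, the $i$-th term of \eqref{eq:Delta} is nonnegative and increases as $\theta_i'$ moves away from $\theta_i$. If $|h_i|\le B$, then $|\theta_i|\le B^2$. As $g''$ is bounded below on compact sets, the term is then at least $a\min(1,(\theta_i-\theta'_i)^2)$. Therefore the set
\[
I:=\{i:\ |h_i|\le B,\ |\theta_i-\theta_i'|\le n^{-1/2}\log^2n\}
\]
omits at most $\eta n+n/(a\log^2n)$ indices.

There are at most $Cn2^n$ possibilities for $I$ and $\lambda:=\lceil n\Lambda_n(h)\rceil/n$. For $i\in I$ we have $|\lambda h_i-\theta_i'|\le2n^{-1/2}\log^2n$. Given $I$ and $\lambda$, this leaves at most $C\log^2n$ intervals of the partition for each such $h_i$. The number of cells is thus at most
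\[
Cn2^n(C\log^2n)^n(6\sqrt n)^{\eta n+o(n)}=n^{\eta n/2+o(n)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:var}}
We have $\E_U[\nu(\fE^Z)^2]=\iint\PU(h\in\fE^Z,h'\in\fE^Z)\,\nu(dh)\nu(dh')$. By Lemma \ref{lem:pair}, the pairs with $\Delta\ge\log^2n$ contribute at most $(1+e^{-\frac12\log^2n})(\E_U\nu(\fE^Z))^2$. For the other pairs, bound the integrand by $\PU(h'\in\fE^Z)$ and integrate first in $h$. By Lemma \ref{lem:ball}, they contribute at most $\chi n^{\eta n}\E_U\nu(\fE^Z)$.\qed

\subsection{An inequality for all affine functions}
For the rest of the section, fix small $\alpha,\gamma\in(0,\frac14)$. The constants $C$ do not depend on them. Let $\tau:=n^{-1/2-\alpha}$, and let $\xi$ be uniform on $[-\tau,\tau]^{n+1}$. For $y\in\R^{n+1}$ put $Y_y(\sigma):=y_0+\sum_{i\le n}y_i\sigma_i$. For a bounded measurable $F:\Omega_n\times\R\to\R$, define
\begin{equation}
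\Phi_F(y):=\sum_{\sigma\in\G}F(\sigma,Y_y(\sigma))-\sum_{\sigma\in\Omega_n}\Q(\sigma)\big(e^{F(\sigma,Y_y(\sigma))}-1\big).
\end{equation}

\begin{lem}\label{lem:average}
Let $\mathcal F_n$ be a deterministic family of at most $e^{Cn}$ such functions. Let $\mathfrak Y_n\subseteq\R^n$ be a deterministic union of $K_n$ axis-parallel cubes of side $n^{-1/2}$. Then $\PU$-almost surely, for all large $n$, all $F\in\mathcal F_n$ and all $y\in[-n^2,n^2]\times\mathfrak Y_n$,
\[
\E_\xi\Phi_F(y+\xi)\le\log K_n+\alpha n\log n+Cn .
\]
\end{lem}

\begin{proof}
Independence and $1+x\le e^x$ give $\E_Ue^{\Phi_F(y)}\le1$ for each $y$. Let $\mathfrak Y'$ be the $\tau$-neighbourhood of $[-n^2,n^2]\times\mathfrak Y_n$ in the supremum norm. Its volume is at most $3n^2K_n(3n^{-1/2})^n$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for large $n$,
\[
\sum_{F\in\mathcal F_n}\int_{\mathfrak Y'}e^{\Phi_F(y')}dy'\le n^2|\mathcal F_n|\operatorname{vol}(\mathfrak Y').
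\]
Jensen's inequality gives $\exp(\E_\xi\Phi_F(y+\xi))\le(2\tau)^{-n-1}\int_{\mathfrak Y'}e^{\Phi_F}$. Taking logarithms proves the claim.
\end{proof}

\subsection{The test functions}
Let $x_0:=\inf\bigcup_jJ_j$ and $\varphi(x):=\min(1,e^{2x})$. Let $\partial$ be the set of reals within $2\gamma$ of a finite endpoint of some $J_j$. Given $\ell\le\exp(n^{1/3})$ and $k\in\{0,\dots,2^n\}^r$, put
\[
\beta_j:=\log\Big(\gamma+\frac{k_j}{\ell\omega_j}\Big),\qquad\beta_*:=\max(0,\beta_1,\dots,\beta_r),\qquad f:=\sum_j\beta_j\mathbf 1_{J_j}.
\]
Then $|\beta_j|\le n$ and $\ell e^{\beta_*}\le C(\ell+|k|)$. Given also a subcube $\Sigma$ of $\Omega_n$, define
\begin{equation}\label{eq:F}
F(\sigma,x):=\begin{cases}\max_{|z|\le\gamma}f(x+z)+\gamma\varphi(x)&\text{if }\sigma\in\Sigma,\\(\beta_*+1)\1{x\ge x_0-1}&\text{if }\sigma\notin\Sigma.\end{cases}
\end{equation}
The term $\gamma\varphi$ compensates for the many low levels that the noise could move into a window with $\beta_j<0$. There are $3^n$ subcubes, so these functions form a family $\mathcal F_n$ of size at most $e^{Cn}$.

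Next we attach a subcube and an affine function to each $h\in\Ln$. Let $\bar\theta_i$ be the point of $[-n^\alpha,n^\alpha]$ nearest to $\theta_i$, and put
\begin{equation}\label{eq:Y}
\Sigma:=\{\sigma:\ \sigma_i\theta_i>0\text{ whenever }|\theta_i|>n^\alpha\},\qquad Y(\sigma):=\log\frac{\ell\sqrt{2\pi V_n(h)}\,\mu_{\bar\theta}(\sigma)}{\Q(\sigma)}.
\end{equation}
Then $Y=Y_y$ with $y=(y_0,\bar\theta)$ and $|y_0|\le n^2$. By \eqref{eq:tilt}, $Y-X-\log\ell=\log(\mu_{\bar\theta}/\mu_\theta)$. If $|\theta_i|>n^\alpha$, then
\[
\mu_\theta(\sigma_i\theta_i<0)\le\mu_{\bar\theta}(\sigma_i\theta_i<0)\le Ce^{-2n^\alpha}.
\]
Together with \eqref{eq:Z}, this gives
\begin{equation}\label{eq:clip}
Y=Z+o(1)\ \text{ on }\Sigma,\qquad Y\ge Z-o(1)\ \text{ on }\Omega_n,\qquad\sum_{\sigma\notin\Sigma}\Q(\sigma)e^{Y(\sigma)}=o(\ell).
\end{equation}

\begin{lem}\label{lem:test}
Let $h\in\Ln$, and let $\Sigma$, $Y$ and $F$ be given by \eqref{eq:Y} and \eqref{eq:F}. For every $\sigma$, with $Y=Y(\sigma)$, $Z=Z(h,\sigma)$ and $\zeta=Y_\xi(\sigma)$,
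\begin{align}
\E_\xi F(\sigma,Y+\zeta)&\ge f(Z),\label{eq:low}\\
\E_\xi e^{F(\sigma,Y+\zeta)}&\le e^{f(Z)}+Ce^{\beta_*}\big(\gamma\varphi(Z)+\1{Z\in\partial}+e^Y\1{\sigma\notin\Sigma}\big).\label{eq:up}
\end{align}
\end{lem}

\begin{proof}
Hoeffding's inequality gives $\mathbf P_\xi(|\zeta|\ge z)\le2\exp(-z^2n^{2\alpha}/4)$ for $z>0$.

Let $\sigma\in\Sigma$, and write $Y+\zeta=Z+\zeta'$. By \eqref{eq:clip}, $\E_\xi[e^{2|\zeta'|};|\zeta'|>\gamma]=o(1/n)$. Since $f$ vanishes below $x_0$, for all $x$ and $z$ we have
\[
|F(\sigma,x)|+|f(x)|\le Cn\varphi(x),\qquad|e^{F(\sigma,x)}-1|+|e^{f(x)}-1|\le Ce^{\beta_*}\varphi(x),\qquad\varphi(x+z)\le e^{2|z|}\varphi(x).
\]
Abbreviate $F=F(\sigma,Z+\zeta')$. By these bounds, the event $|\zeta'|>\gamma$ contributes $o(1)\varphi(Z)$ to $\E_\xi|F-f(Z)|$, and $o(1)e^{\beta_*}\varphi(Z)$ to $\E_\xi|e^F-e^{f(Z)}|$. On the event $|\zeta'|\le\gamma$ we have $F\ge f(Z)+\frac12\gamma\varphi(Z)$, which proves \eqref{eq:low}. On the same event, $F\le f(Z)+2\gamma\varphi(Z)$ if $Z\notin\partial$, and $F\le\beta_*+1$ in any case. This proves \eqref{eq:up}.

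Now let $\sigma\notin\Sigma$. If $Z<x_0$, then $f(Z)=0$ and \eqref{eq:low} is clear. Otherwise $Y\ge x_0-\frac12$ by \eqref{eq:clip}, and the left side of \eqref{eq:low} is at least $(\beta_*+1)\mathbf P_\xi(|\zeta|\le\frac12)\ge\beta_*\ge f(Z)$. For \eqref{eq:up}, combine
\[
e^{F(\sigma,Y+\zeta)}\le1+Ce^{\beta_*}e^{Y+\zeta},\qquad\E_\xi e^\zeta\le2,\qquad1\le e^{f(Z)}+\1{Z\ge x_0}\le e^{f(Z)}+Ce^Y.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:unif}}
Suppose that $h\in\fE^Z_n(\ell,k)$. Then $k_j\le2^n$ for all $j$. Take $F$ and $y$ as above. By \eqref{eq:mean},
\[
\sum_\sigma\Q(\sigma)\varphi(Z)=\int_{-\infty}^02e^{2x}\Q(Z\ge x)\,dx\le C\ell,\qquad\Q(Z\in\partial)\le C\gamma\ell,
\]
and
\[
\sum_\sigma\Q(\sigma)(e^{f(Z)}-1)=\sum_j(e^{\beta_j}-1)(1+o(1))\ell\omega_j\le\sum_j(k_j-\ell\omega_j)+C\gamma(\ell+|k|).
\]
Sum \eqref{eq:low} over $\G$, sum \eqref{eq:up} against $\Q$, and use \eqref{eq:clip}. Since $\sum_{\sigma\in\G}f(Z)=\sum_j\beta_jk_j$, we obtain
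\[
\E_\xi\Phi_F(y+\xi)\ge\sum_j\Big(k_j\log\frac{k_j}{\ell\omega_j}-k_j+\ell\omega_j\Big)-C\gamma(\ell+|k|)\ge\log\frac1{p(\ell,k)}-Cn-C\gamma W .
\]
The last step uses Stirling's formula, $k_j\le2^n$ and \eqref{eq:W}.

Suppose that the vectors $\bar\theta$ of all fields under consideration lie in $K_n$ deterministic cubes of side $n^{-1/2}$. Lemma \ref{lem:average} then gives, almost surely for all large $n$ and simultaneously in $h,\ell,k$,
\begin{equation}\label{eq:master}
(1-C\gamma)\log\frac1{p(\ell,k)}\le\log K_n+\alpha n\log n+Cn+C\gamma\ell .
\end{equation}
For (i), cover all of $[-n^\alpha,n^\alpha]^n$, with $K_n\le(3n^{1/2+\alpha})^n$, and take $\alpha$ and $\gamma$ small.

For (ii), classify $h\in\mathfrak F_n$ by its cell, by $\lceil n\Lambda_n(h)\rceil$ and by $I=\{i:|h_i|\le B\}$. There are at most $Cn2^nN_n$ classes. Each interval of the partition meets $[-B,B]$ in length at most $(1+B^2)n^{-1/2}$. Within a class, each $\bar\theta_i$ with $i\in I$ is therefore confined to an interval of length $Cn^{-1/2}$. Hence we may take
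\[
K_n\le N_n\,C^n(3n^{1/2+\alpha})^{\eta n},\qquad\text{so that}\qquad\log K_n\le\log N_n+\eta n\log n+Cn.
\]
We may assume that $N_n\le(6\sqrt n)^n$. Then \eqref{eq:master} with $\alpha$ and $\gamma$ small gives (ii).\qed

\section{Proof of Theorem \ref{thm:crit}}\label{sec:crit}
Until the last subsection, $h=h^{(n)}$ is a deterministic sequence of admissible fields with $V\ge vn$. We write $D(t)=D_n(h,t)$ and $w_i=g''(\theta_i)$. Since $g''$ decays exponentially,
\begin{equation}\label{eq:moments}
\sum_iw_i|\theta_i|^j\le Cn,\qquad j=2,3,4 .
\end{equation}
This bound replaces all moment assumptions on the field. Define $\Rn(\mathfrak U):=\sqrt{2\pi V}\,\mu_\theta(X\in\mathfrak U)$. By \eqref{eq:tilt},
\begin{equation}\label{eq:R}
\Q(X\in\mathfrak U)=\int_{\mathfrak U}e^{-x}\,\Rn(dx).
\end{equation}

\subsection{The local limit theorem}
Under $\mu_\theta$, the variable $X-\frac12\log(2\pi V)=\sum_i\theta_i(\sigma_i-\tanh(\theta_i+b))$ is a sum of independent centered terms, with variance $V$. By \eqref{eq:moments}, their third absolute moments add up to at most $Cn$. The Berry--Esseen theorem shows that $\mu_\theta(X\in I)$ is within $Cn^{-1/2}$ of its Gaussian value for every interval $I$. So there is $C_0$ such that, for every $x\in\R$,
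\begin{equation}\label{eq:BE}
\Rn([x,x+1])\le C_0,\qquad\liminf_n\Rn([x,x+C_0])\ge1 .
\end{equation}
By \eqref{eq:R}, there is $C_1$ such that, for every $x\in\R$,
\begin{equation}\label{eq:tails}
\Q(X\ge x)\le C_1e^{-x},\qquad\liminf_n\Q(X\ge x)\ge C_1^{-1}e^{-x}.
\end{equation}

Let $\phi=\prod_i\phi_i$ be the characteristic function of the centered sum. A direct computation gives
\begin{equation}\label{eq:phi}
|\phi_i(t)|^2=1-w_i\sin^2(t\theta_i),\qquad\text{and so}\qquad|\phi(t)|\le e^{-D(t)/2}.
\end{equation}
The function $\sqrt D$ is even. It is subadditive by Minkowski's inequality and $|\sin(x+x')|\le|\sin x|+|\sin x'|$. By \eqref{eq:moments} and $x^2-x^4/3\le\sin^2x\le x^2$, there is $t_0\in(0,\frac12]$, independent of $n$, such that
\begin{equation}\label{eq:small}
\tfrac12Vt^2\le D(t)\le Vt^2\qquad\text{for }|t|\le t_0 .
\end{equation}

\begin{lem}\label{lem:llt}
Assume condition \textup{(i)} of Theorem \ref{thm:crit}. If $y_n=o(\sqrt n)$, then $\Rn(\,\cdot+y_n)$ converges vaguely to Lebesgue measure.
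\end{lem}

\begin{proof}
Every $t\in[t_0,1]$ has a multiple $jt\in[1,2]$ with $j\le2/t_0$, and $D(t)\ge D(jt)/j^2$. Thus $\min_{[t_0,T]}D\to\infty$ for each $T$. Let $I\subseteq[t_0,T]$ be a closed interval of length at most $t_0$, and let $t_*$ minimize $D$ on $I$. For $t\in I$, subadditivity and \eqref{eq:small} give $\frac12V(t-t_*)^2\le D(t-t_*)\le4D(t)$. Hence
\[
\sqrt V\int_I|\phi(t)|\,dt\le e^{-D(t_*)/4}\sqrt V\int_\R e^{-Vu^2/32}du\longrightarrow0 .
\]
It follows that $\sqrt V\int_{t_0\le|t|\le T}|\phi|\to0$.

Let $\psi(x)=\int\tilde\psi(u)e^{\ii ux}du$ be integrable, with $\tilde\psi$ continuous and compactly supported. With $y_n':=\frac12\log(2\pi V)-y_n=o(\sqrt V)$,
\[
\int\psi(x-y_n)\,\Rn(dx)=\sqrt{2\pi V}\int\tilde\psi(u)e^{\ii uy'_n}\phi(u)\,du .
\]
We have just seen that the part $|u|\ge t_0$ tends to zero. In the rest, substitute $u=s/\sqrt V$. Then $\phi(s/\sqrt V)\to e^{-s^2/2}$, and $|\phi(s/\sqrt V)|\le e^{-s^2/4}$ by \eqref{eq:phi} and \eqref{eq:small}. The limit is therefore $2\pi\tilde\psi(0)=\int\psi$.

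We conclude as in \cite[Chapter 10]{Breiman}. The function $\psi_0(x)=x^{-2}(\sin^2x+\sin^2(\sqrt2x))$ is continuous and strictly positive, and $e^{\ii tx}\psi_0(x)$ has the above form for every $t$. By L\'evy's continuity theorem, the finite measures $\psi_0(x)\Rn(dx+y_n)$ converge weakly to $\psi_0(x)dx$. This implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
The first bound is \eqref{eq:tails}, whose constant depends only on $m$ and $v$. For the second, it suffices to consider arbitrary sequences $h^{(n)}\in\Ln$ and $\ell_n\le\exp(n^{1/3})$. Such fields satisfy condition (i), since $T_n\to\infty$. By \eqref{eq:R},
\begin{equation}\label{eq:shift}
\ell_n^{-1}\Q(X+\log\ell_n\in J)=\int_Je^{-x}\,\Rn(dx-\log\ell_n)\longrightarrow\D(J).
\end{equation}
Here we used Lemma \ref{lem:llt}, and the first bound in \eqref{eq:BE} to control large $x$.
\end{proof}

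\subsection{The effect of a resonance}
The next lemma is the converse of Lemma \ref{lem:llt}.

\begin{lem}\label{lem:res}
Suppose that, along a subsequence, $t_n\to t\ge1$ and $D(t_n)$ is bounded. Then along this subsequence $\Rn$ does not converge vaguely to a multiple of Lebesgue measure.
\end{lem}

\begin{proof}
If $\sin^2(tb)=1$, replace $t_n$ by $2t_n$, which keeps $D(t_n)$ bounded. So we may assume that $\sin^2(tb)<1$. The function $g''\le1$ equals $1$ only at $-b$, and it vanishes at infinity. By \eqref{eq:phi} and compactness, $|\phi_i(u)|\ge a$ for all $i$ and all $u$ in a fixed neighbourhood of $t$. In particular $|\phi(t_n)|\ge e^{-CD(t_n)}$ stays away from zero.

For $u$ in this neighbourhood, let $z_i(u):=\tanh(\theta_i+b+\ii u\theta_i)$. Then
\[
(\log\phi)'(u)=\ii\sum_i\theta_i(z_i(u)-z_i(0)),\qquad(\log\phi)''(u)=-\sum_i\theta_i^2(1-z_i(u)^2),\qquad|z_i(u)-z_i(0)|=\frac{w_i|\sin(u\theta_i)|}{|\phi_i(u)|}.
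\]
The Cauchy--Schwarz inequality and \eqref{eq:moments} yield
\[
|(\log\phi)'(u)|+|(\log\phi)''(u)+V|\le C\sqrt{nD(u)} .
\]
By subadditivity and \eqref{eq:small}, $D(t_n+s/\sqrt V)$ is bounded for bounded $s$. Taylor's formula now shows that, along a further subsequence,
\begin{equation}\label{eq:bump}
\phi(t_n+s/\sqrt V)\longrightarrow z\,e^{\zeta s-s^2/2}\qquad\text{for all }s\in\R,
\end{equation}
with complex numbers $z\ne0$ and $\zeta$. For $|u|\le t_0$ we also have $D(t_n+u)\ge\frac12D(u)-D(t_n)$, and so $|\phi(t_n+u)|\le Ce^{-Vu^2/8}$.

Let $\tilde\psi(u)=(1-|u|/t_0)_+$ and $\psi(x)=\int\tilde\psi(u)e^{\ii ux}du$, so that $0\le\psi(x)\le C/(1+x^2)$. By \eqref{eq:bump} and dominated convergence,
\[
\Big|\int e^{\ii t_nx}\psi(x)\,\Rn(dx)\Big|=\sqrt{2\pi V}\,\Big|\int\tilde\psi(u)e^{\frac\ii2u\log(2\pi V)}\phi(t_n+u)\,du\Big|\longrightarrow2\pi|ze^{\zeta^2/2}|>0 .
\]
If $\Rn$ converged vaguely to a multiple of Lebesgue measure, then by \eqref{eq:BE} the left side would tend to a multiple of $|\int e^{\ii tx}\psi(x)dx|=2\pi\tilde\psi(-t)=0$. This is a contradiction.
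\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}
Assume (i). The argument for \eqref{eq:shift}, with $\ell_n=1$, gives $\Q(X\in J)\to\D(J)$ for every interval $J$ bounded below. Lemma \ref{lem:poisson} and the independence of counts in disjoint sets give (ii). Clearly (ii) implies (iii).

Assume (iii), and put $x_n:=\Lambda_n(A_n'-A_n)$ and $s_n:=\Lambda_n/\Lambda'_n$. The sample misses a set $S$ with probability $\exp(-(1+O(e^{-\delta n}))\Q(S))$. Convergence of the probability of having no point in $[x,\infty)$ therefore gives
\[
\Q(X\ge x_n+s_nx)\longrightarrow e^{-x}\qquad\text{for every }x\in\R .
\]
By \eqref{eq:tails} and monotonicity, $\limsup_n|x_n+s_nx-x|\le\log C_1$ for every $x$. Taking $x=0$ shows that $x_n$ is bounded. Letting $x\to\infty$ then shows that $s_n\to1$.

If (i) failed, there would be a subsequence along which $t_n\to t\ge1$, $D(t_n)$ is bounded and $x_n\to x_\infty$. Along it, $\Q(X\ge x)\to e^{x_\infty-x}$ for every $x$. By \eqref{eq:R}, $\Rn$ would converge vaguely to $e^{x_\infty}$ times Lebesgue measure, contradicting Lemma \ref{lem:res}.\qed

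\subsection{Random fields}
\begin{proof}[Proof of Corollary \ref{cor:erg}]
The function $\lambda\mapsto\E[\iota(\lambda h_1)]$ increases continuously and strictly from $0$ to a limit larger than $c$, so $\tilde\lambda$ exists and is unique. Apply the ergodic theorem to the bounded variables $\iota(\lambda h_i)$ for rational $\lambda$. By monotonicity, almost surely $h$ is admissible for large $n$ and $\Lambda_n\to\tilde\lambda$.

When $\Lambda_n\in[\tilde\lambda/2,2\tilde\lambda]$, for each $B>1$ there is $a_B>0$ such that
\begin{equation}\label{eq:VD}
V_n\ge a_B\,\#\{i\le n:B^{-1}\le|h_i|\le B\},\qquad D_n(h,t)\ge a_B\sum_{i\le n}\sin^2(t\Lambda_nh_i)\1{|h_i|\le B}.
\end{equation}
The first bound gives $\liminf V_n/n\ge2v_0$ for a constant $v_0>0$. The functions $s\mapsto\sin^2(sh_i)\1{|h_i|\le B}$ are $B$-Lipschitz. Their averages therefore converge almost surely, locally uniformly in $s$, to
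\[
S_B(s):=\E[\sin^2(sh_1);\,|h_1|\le B].
\]
Suppose that the law of $h_1$ is not concentrated on a lattice. Then for each $s>0$ we have $S_B(s)>0$ for large $B$. As $S_B$ is continuous and increases with $B$, a single $B$ works on the compact interval $[\tilde\lambda/2,2\tilde\lambda T]$. By \eqref{eq:VD}, condition (i) holds almost surely.

If instead $h_1\in s\mathbb Z$ almost surely, then $D_n(h,\cdot)$ vanishes at all multiples of $\pi/(s\Lambda_n)$, and (i) fails. Theorem \ref{thm:crit} concludes the proof in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
By the preceding proof, for each fixed $T$ the event
\[
\Big\{\Lambda_n\in[\tilde\lambda/2,2\tilde\lambda],\quad V_n\ge v_0n,\quad\min_{1\le t\le T}D_n(h,t)\ge T\Big\}
\]
has probability tending to $1$. By a diagonal argument this remains true for some $T=T_n\to\infty$ with $T_n\le\log n$. Take $B$ with $[\tilde\lambda/2,2\tilde\lambda]\subseteq[B^{-1},B]$ and $\Ph(|h_1|>B)\le\eta/2$. The law of large numbers gives $\Ph(\Mn(B,\eta))\to1$.

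The conditions on $\Lambda_n$, on $V_n$ and on the number of large coordinates each follow from one or two averages of bounded i.i.d.\ variables. By Hoeffding's inequality they fail with exponentially small probability. Under Assumption \ref{assu}, choose $\kappa$ and $\nu_0$ as in Lemma \ref{lem:entropy}. For large $B$ we have $S_B(s)\ge\kappa\int\sin^2(sx)\,\nu_0(dx)$. This lower bound is continuous and positive for $s>0$, and it tends to $\kappa/2$ by the Riemann--Lebesgue lemma. Hence $\inf_{s\ge\tilde\lambda/2}S_B(s)>0$.

Apply Hoeffding's inequality at the $O(\log n)$ points of a grid of small fixed mesh in $[\tilde\lambda/2,2\tilde\lambda\log n]$, and use the Lipschitz bound between grid points. By \eqref{eq:VD}, outside an event of exponentially small probability, $D_n(h,t)\ge an\ge T_n$ for all $t\in[1,\log n]$.
\end{proof}

\end{document}
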